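# Learning Fully Nonlinear Parabolic Equations from Initial and Final States: Identifiability, Stability, and Error Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a scalar parabolic equation $\partial_tu=P(x,u,\nabla u,\nabla^2u)$ from its solution operator at one fixed time $T>0$. The law $P$ is smooth, has $u=0$ as a steady state, and need not be analytic. Space is a torus or a smooth bounded domain with Dirichlet conditions, in any dimension. Assuming smooth solvability for a ball of initial data, we prove that the operator determines $P$ on the jets of these data up to first-order symmetries. It does so uniquely if the diffusion metric at $u=0$ has no Killing field. If $T$ avoids a countable set, then within any compact class of smooth laws in which $P$ is identifiable, the recovery is Hölder stable with every exponent below one. Under these conditions we analyze a constrained form of kernel equation learning that sees one point value of each of $M$ final states, with initial data drawn from an explicit distribution. For exact data it converges faster than every power of $1/M$. With Gaussian noise and uniform a priori bounds, its rate is $M^{-1/2+\delta}$ for every $\delta>0$.

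## 1. Introduction

When dynamics are learned from data, the target is usually either a differential equation or its solution operator. Hosseini, Hsu, Jalalian, Osorio Ramirez and Owhadi [1] connect the two through kernel equation learning (KEqL), whose 1-step form fits the equation and the unobserved states together. They bound the error of the learned operator by that of the learned equation.

This article treats the opposite direction. It is motivated by an experiment in [1, §4.3], where Burgers' equation is learned with no interior data between the initial and final times. The error bounds of [1] need observations that fill the space-time domain, so they do not cover such data. We ask whether initial and final states determine a general nonlinear equation, and how stably.

### 1.1. Problem context and statement

Let $\Omega$ be the torus $(\mathbb R/2\pi\mathbb Z)^d$ or a bounded connected domain in $\mathbb R^d$ with smooth boundary. Consider

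$$
\partial_tu=P(x,u,\nabla u,\nabla^2u)\ \text{ in }(0,T]\times\Omega,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0, \tag{1.1}
$$

where $P$ is smooth and $P(x,0,0,0)=0$. Statements about $\partial\Omega$ are to be ignored on the torus. We wish to recover $P$ from the operator $S_P:u_0\mapsto u(T)$.

There are two obstacles. First, information about $P$ is produced early and observed late, and undoing the intervening diffusion is exponentially unstable. Second, different laws can share a solution operator. We call such laws *aliases*.

*Example.* On the circle, the Burgers law $\nu u_{xx}-uu_x$ has the alias $\nu u_{xx}-uu_x+(2\pi/T)u_x$, because the extra term carries the solution through one full turn. Adding a rotation to a rotation-invariant law on a disc gives an example with Dirichlet conditions.

### 1.2. Summary of contributions

We assume smooth parabolic solvability for a ball of initial data, and we recover $P$ on the jets of those data. If all smooth compactly supported data are allowed, this is the whole jet space over $\Omega$.

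1. **Identifiability (Theorem 3.4).** For every $T$, two aliases arise from a common law by adding first-order symmetries of it. There are no aliases unless the diffusion metric at $u=0$ has a Killing field.
2. **Stability (Theorem 3.5).** In a compact class of smooth laws containing no alias of $P$, and for nonresonant $T$, the equation error is at most $C_\theta(\text{operator error})^\theta$ for every $\theta<1$.
3. **Rates (Theorem 3.6).** Under the same conditions, and for the random initial data of Section 2.2, constrained 1-step KEqL needs only one reading per final state. It converges superalgebraically for exact data. Under a uniform a priori bound, it converges at nearly the parametric rate for noisy data.

The proofs start from the fact that a law commutes with its own solution operator. We show that a local differential expression which almost commutes with $S_P$ is controlled by its linearization at zero. The key estimate uses finitely many adjoint solutions, so it never inverts a heat flow. It appears to lose two derivatives, but a cancellation in the symbol of the second variation of $S_P$ removes the loss.

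### 1.3. Review of the relevant literature

*Theory of equation learning.* The error bounds of [1, 5] improve as the observations become dense in time. The uniqueness results of [18, 21] concern fully observed states or limits of such measurements. Linear equations with constant coefficients are identified from two time slices in [8]. For general classes of finitely differentiable operators, algebraic learning rates are impossible [13].

*Inverse problems.* Isakov [9] recovers a semilinear term from final and lateral data, and Kian and Uhlmann [11] do so from lateral data. Kaltenbacher and Rundell [10] recover a reaction term $f(u)$ from a single final state, with an analysis in one dimension under range and monotonicity conditions. These works take the principal part as known. We use many initial states and treat the entire law as unknown.

*Low-frequency inference.* Hansen and Scheinkman [7] exclude aliasing for reversible Markov generators. The closest stability results are those of Nickl [19] and of Alberti, Barnes, Jambhale and Nickl [4]. They recover a scalar diffusivity in a linear self-adjoint equation from its time-$T$ operator. We know of no corresponding result for smooth fully nonlinear laws.

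*Borrowed ideas.* The use of finitely many eigenfunctions in Lemma A.2 follows [4]. The first step of Proposition 3.3 is a form of higher-order linearization [14]. The rigidity of transformations commuting with a map near a fixed point is classical in finite dimensions [12].

### 1.4. Outline of the article

Section 2 defines the laws, the data and the estimator. Section 3 contains the main results and their proofs, and Section 4 discusses their limitations. Appendix A proves three supporting lemmas.

## 2. Kernel equation learning from snapshots

### 2.1. Admissible laws

Let $\mathcal D=C_c^\infty(\Omega)$. Write $\Phi_q(u,x)=(x,(\partial^\alpha u(x))_{|\alpha|\le q})$ for the $q$-jet of $u$, and $\mathcal S_q$ for the space of $q$-jets over $\overline\Omega$.

A *local field* of order $q$ is a real function $h\in C^\infty(\mathcal S_q)$ with $h(x,0)=0$. It acts on functions by $h[u]=h\circ\Phi_q(u,\cdot)$ and does not enlarge supports. Its derivatives in $u$ are denoted $h'[u],h''[u],\dots$.

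A *law* is a local field $G$ of order two. We write $a_G$ for the symmetric matrix of second-order coefficients of $G'[u]$, viewed as a function on $\mathcal S_2$, and we set $L_G=G'[0]$. Fix $0<R\le\infty$ and put

$$
\mathcal O=\{u\in\mathcal D:\|u\|_{C^3}<R\},\qquad \Phi_q(\mathcal O)=\{\Phi_q(u,x):u\in\mathcal O,\ x\in\Omega\}.
$$

**Assumption 1.** The set $\mathcal G$ of laws is compact for locally uniform convergence of all derivatives. For each $G\in\mathcal G$ and $u_0\in\mathcal O$, problem (1.1) with law $G$ has a solution in $C^\infty([0,T]\times\overline\Omega)$ along which $a_G$ is positive definite.

This solution is unique, by the maximum principle on short time intervals. Closed subsets of balls in the reproducing kernel Hilbert space of a smooth kernel are compact in the required sense. This includes the Gaussian and polynomial kernels used in [1].

If $\mathcal G$ is compact and $a_G(x,0)>0$ on $\overline\Omega$ for all $G\in\mathcal G$, then Assumption 1 holds for small $R$ by the implicit function theorem. For globally solvable laws, such as viscous Burgers, one may take $R=\infty$.

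### 2.2. Training data and the estimator

If $\Omega$ is a domain, rescale it so that $\overline\Omega\subset(0,2\pi)^d$. Choose $\chi_l\in\mathcal D$ equal to one at distance at least $1/l$ from $\partial\Omega$, with $\|\chi_l\|_{C^3}\le Cl^3$. On the torus take $\chi_l=1$.

Let $e_1,e_2,\dots$ list the nonzero functions $\chi_l\cos(k\cdot x)$ and $\chi_l\sin(k\cdot x)$, $k\in\mathbb Z^d$, ordered by $l+|k|$ and normalized in $C^3$. Put $\mathcal V_n=\operatorname{span}(e_1,\dots,e_n)$. If $v\in\mathcal D$ is supported where $\chi_l=1$, its Fourier series gives

$$
v=\sum_ic_ie_i,\qquad \sum_i i^N|c_i|\le C\,l^{N'}\|v\|_{C^{N'}},\qquad N'=N'(N,d). \tag{2.1}
$$

The series converges with all derivatives, so $\bigcup_n\mathcal V_n$ is dense in $\mathcal D$.

Let $I_0,I_1,\dots$ be random positive integers with $\mathbb P(I_j=i)\propto i^{-2}$, and let $\zeta_j$ be standard Gaussians, all independent. Define $\mu$ as the law of $\sum_{j=1}^{I_0}\zeta_je_{I_j}$, conditioned to lie in $\mathcal O$. Given the true law $P\in\mathcal G$, the *operator error* of $G$ is

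$$
\mathcal R(G)=\Big(\int\|S_G(u)-S_P(u)\|_{L^2(\Omega)}^2\,d\mu(u)\Big)^{1/2}.
$$

The data are $M$ independent triples $(u_0^m,x^m,z^m)$ with

$$
z^m=S_P(u_0^m)(x^m)+\sigma g^m.
$$

Here $u_0^m\sim\mu$, $x^m$ is uniform in $\Omega$, and $g^m$ is standard Gaussian, all independent. We let $\widehat P_M$ be any measurable choice of minimizer $G$ in

$$
\min_{G\in\mathcal G,\ v^1,\dots,v^M}\ \sum_{m=1}^M|v^m(T,x^m)-z^m|^2
\quad\text{s.t.}\quad \partial_tv^m=G[v^m],\quad v^m(0)=u_0^m,\quad v^m|_{\partial\Omega}=0, \tag{2.2}
$$

where the $v^m$ are smooth. This is a constrained version of 1-step KEqL. The condition $G\in\mathcal G$ replaces the norm penalties, and the equation is imposed everywhere instead of at collocation points.

## 3. Theoretical analysis

Assumption 1 is in force throughout. We fix $P\in\mathcal G$ and write $S=S_P$, $L=L_P$ and $E=S'(0)=e^{TL}$.

### 3.1. Preliminaries

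We use three standard facts.

**(F1) Smooth dependence** [15, 17]. The map $S_G$ is smooth for the $C^3$ norm on $\mathcal O$ and depends continuously on $G$. On a $C^3$-neighborhood of any compact subset of $\mathcal O$,

$$
\|S_G^{(j)}(u)(v_1,\dots,v_j)\|_{C^\ell(\overline\Omega)}\le C_{j,\ell}\prod_i\|v_i\|_{C^3},\qquad v_i\in\mathcal D,
$$

uniformly in $G\in\mathcal G$. For data in a compact subset of $\mathcal O\cap\mathcal V_n$, the solutions are bounded in $C^\infty([0,T]\times\overline\Omega)$. These statements follow from the implicit function theorem in parabolic Hölder spaces and Schauder estimates. All corner compatibility conditions hold because the data have compact support and $G(x,0)=0$.

**(F2) Green kernels** [15]. Let $U(t,s)$ be the propagator of a linear uniformly parabolic problem with smooth coefficients. Its kernel is smooth for $t\ge s$, up to $\partial\Omega$, except where $t=s$ and the two spatial points coincide. It maps $H^{-N}_{\rm comp}(\Omega)$ to $H^{-N}_{\rm loc}(\Omega)$, uniformly for $0\le s\le t\le T$.

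**(F3) Unique continuation.** Suppose a smooth solution of such a homogeneous problem on $(0,T]$ vanishes to infinite order in $x$ at $(T,y)$, with $y\in\Omega$. Then it is zero. Indeed, it vanishes at time $T$ by the doubling inequality [6, Theorem 2], and at earlier times by backward uniqueness [16].

For $u\in\mathcal O$ and $y\in\Omega$, define smooth functions $\rho_\beta$ and operators $H_\beta$ by

$$
\langle\rho_\beta,\psi\rangle=\partial^\beta[S'(u)\psi](y),\qquad
\langle H_\beta w,\psi\rangle=\partial^\beta[S''(u)(w,\psi)](y),\qquad w,\psi\in\mathcal D. \tag{3.1}
$$

**Lemma 3.1.** *Let $u\in\mathcal O$ and $q\ge0$.*

*(a) At each $x\in\Omega$, the $q$-jets of the functions $\rho_\beta$ span all $q$-jets.*

*(b) For distinct $y_1,y_2\in\Omega$ and large $n$, the $q$-jets of $S'(u)v$ at $y_1$ and $y_2$ take all possible pairs of values as $v$ ranges over $\mathcal V_n$.*

*Proof.* If (a) fails, a nonzero distribution $\nu$ supported at $x$ annihilates every $\rho_\beta$. Then $S'(u)\nu$ vanishes to infinite order at $y$. By (F3), the linearized solution with initial value $\nu$ vanishes for $t>0$. Letting $t\to0$ gives $\nu=0$, a contradiction.

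If (b) fails for all $n$, a nonzero distribution $\nu$ supported in $\{y_1,y_2\}$ satisfies $S'(u)^*\nu=0$. The same argument applies to the adjoint equation. ∎

The next lemma supplies the cancellation mentioned in Section 1.2. It is proved in Appendix A.1.

**Lemma 3.2.** *Each $H_\beta$ is a pseudodifferential operator on $\Omega$ whose left symbol has the asymptotic expansion $\sum_\gamma\partial^\gamma\rho_\beta(x)\,k_\gamma(x,\xi)$. The classical symbols $k_\gamma$ do not depend on $\beta$ and have the following properties.*

*(i) The order of $k_\gamma$ is at most $2-|\gamma|$, and its homogeneous component of degree $j$ takes values in $\mathrm i^j\mathbb R$.*

*(ii) The components $k_\gamma^0$ of degree $2-|\gamma|$ satisfy $\sum_{|\gamma|\le q}(-\mathrm i\xi)^\gamma k_\gamma^0(x,\xi)=0$ for every $q\ge1$.*

*The symbol and remainder bounds on compact subsets of $\Omega$ are uniform for $u$ in compact subsets of $\mathcal O\cap\mathcal V_n$.*

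**Small families.** We work with families of objects, each carrying a number $\epsilon\in(0,1]$, and suppress the index of the family. We write $A\prec\epsilon$ if, for every $\theta<1$, the bound $|A|\le C_\theta\epsilon^\theta$ holds across the family. Interpolation between Sobolev norms gives the following principle.

**(I)** Let a family of functions $f$ be bounded in every $C^\ell$ on an open set. Suppose that for each $\theta<1$ there are $C,N$ with $|\langle f,\psi\rangle|\le C\epsilon^\theta\|\psi\|_{C^N}$ for all test functions $\psi$. Then $\|f\|_{C^\ell}\prec\epsilon$ on compact subsets, for every $\ell$. In particular, this holds if $\|f\|_{L^2}\prec\epsilon$.

A family of smooth maps $F:\mathcal O\to C^\infty(\overline\Omega)$ is *negligible* if the following holds. For all $n,j,\ell$, all $\theta<1$, and all compact sets $\mathcal C\subset\mathcal O\cap\mathcal V_n$ and $\omega\subset\Omega$, there are $C,N$ with

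$$
\|F^{(j)}(u)(v_1,\dots,v_j)\|_{C^\ell(\overline\Omega)}\le C\epsilon^\theta\prod_i\|v_i\|_{C^N},\qquad u\in\mathcal C,\quad \operatorname{supp}v_i\subset\omega.
$$

### 3.2. Local fields that almost commute with the solution operator

The time derivative of a solution solves the linearized equation. Hence every $G\in\mathcal G$ satisfies

$$
G[S_G(u)]=S_G'(u)\,G[u],\qquad u\in\mathcal O. \tag{3.2}
$$

This suggests defining the *defect* of a local field $h$ as

$$
\Delta_h(u)=h[S(u)]-S'(u)h[u].
$$

**Proposition 3.3.** *Consider a family of local fields $h$ of order $q\ge2$, bounded in $C^\infty(\mathcal S_q)$. Suppose that $\Delta_h$ is negligible and that the coefficients of $h'[0]$ are $\prec\epsilon$, locally uniformly in $\Omega$. Then $\|h\|_{C^\ell(B)}\prec\epsilon$ for every $\ell$ and every compact $B\subset\Phi_q(\mathcal O)$.*

*Proof.* **Step 1: all derivatives of $h$ at the zero jets are small.**

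Put $h_j=h^{(j)}[0]$. We show by induction that its coefficients, with all their derivatives, are $\prec\epsilon$ locally in $\Omega$. For $j=1$ this is the hypothesis together with (I).

Let $j\ge2$ and take $\rho_\beta$ from (3.1) with $u=0$. Expanding $\Delta_h^{(j)}(0)$ gives

$$
h_j(Ev_1,\dots,Ev_j)-Eh_j(v_1,\dots,v_j)
$$

plus terms that contain some $h_i$ with $i<j$. So for $v_i$ supported in a fixed compact set,

$$
|\langle\rho_\beta,h_j(v_1,\dots,v_j)\rangle|\le|\partial^\beta h_j(Ev_1,\dots,Ev_j)(y)|+C\epsilon^\theta\prod_i\|v_i\|_{C^N}. \tag{3.3}
$$

This estimate extends to complex $v_i$. Fix $\xi_0\in\mathbb Z^d\setminus\{0\}$, and replace $v_1,v_2$ by $e^{\mathrm i\lambda\xi_0\cdot x}v_1$ and $e^{-\mathrm i\lambda\xi_0\cdot x}v_2$, with $\lambda\in\mathbb N$.

Because $h_j$ is local, the exponentials cancel on the left, and the pairing becomes a polynomial $\pi(\lambda)$ of degree at most $2q$. Because $E$ has a smooth kernel, the first term on the right is $O(\lambda^{-A})$ for every $A$. Lagrange interpolation at $\lambda,2\lambda,\dots,(2q+1)\lambda$ gives

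$$
|\pi(0)|\le C_A\big(\lambda^{-A}+\epsilon^\theta\lambda^{2N}\big)\prod_i\|v_i\|_{C^{N+A}}.
$$

Take $\lambda=\lceil\epsilon^{-1/A}\rceil$ with $A$ large. We obtain (3.3) without its first right-hand term, for every $\theta<1$ and a larger $N$.

Now fix $v_2,\dots,v_j$ and consider the differential operator $W=h_j(\cdot,v_2,\dots,v_j)$. By (I), $W^*\rho_\beta\prec\epsilon$ in every $C^\ell$. By Lemma 3.1(a), finitely many of these functions locally determine the coefficients of $W^*$ through a linear system independent of $h$. So the coefficients of $W$ are small. Taking $v_2,\dots,v_j$ locally equal to monomials completes the induction.

**Step 2: an estimate without loss of derivatives.**

Write $|h|_p(s)$ for the largest absolute value at the jet $s$ of a derivative of $h$ of order at most $p$. Fix $y\in\Omega$ and a compact set $\mathcal C\subset\mathcal O\cap\mathcal V_n$. We claim that there are $C$, $p$ and $\delta\prec\epsilon$ such that

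$$
|\langle w,h'[u]v\rangle|\le C\|w\|_{L^2}\Big(\|w\|_{L^2}+|h|_p\big(\Phi_q(S(u),y)\big)+\delta\Big),\qquad w=h[u], \tag{3.4}
$$

for all $u\in\mathcal C$ and all $v$ in the unit ball of $\mathcal V_n$.

Let $\omega\subset\Omega$ be a compact neighborhood of the supports of the elements of $\mathcal V_n$. Differentiating the defect in a direction $\psi$ gives

$$
\langle h'[u]^*\rho_\beta+H_\beta w,\psi\rangle
=\partial^\beta\big[h'[S(u)]S'(u)\psi\big](y)-\partial^\beta[\Delta_h'(u)\psi](y).
$$

The first functional on the right is a finite combination of the $\rho_{\beta'}$, with coefficients bounded by $C|h|_{|\beta|+1}(\Phi_q(S(u),y))$. The left side is represented by functions locally bounded in $C^\infty$, by Lemma 3.2. The last functional is therefore represented by such functions too, and (I) applies to it. Thus

$$
h'[u]^*\rho_\beta=-H_\beta w+r_\beta,\qquad
\|r_\beta\|_{C^q(\omega)}\le C|h|_{|\beta|+1}\big(\Phi_q(S(u),y)\big)+\delta, \tag{3.5}
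$$

with $\delta\prec\epsilon$ uniformly on $\mathcal C$.

By Lemma 3.1(a) and compactness, there are finitely many indices $\beta$ and real smooth functions $c_{\gamma\beta}$, bounded in $C^\infty(\omega)$ uniformly on $\mathcal C$, with

$$
\sum_\beta c_{\gamma\beta}\,\partial^{\gamma'}\rho_\beta=\mathbf 1_{\gamma=\gamma'}\quad\text{on }\omega,\qquad |\gamma|\le q,\quad |\gamma'|\le q+1.
$$

Write $h'[u]^*=\sum_{|\gamma|\le q}b_\gamma\partial^\gamma$. Then

$$
b_\gamma=\sum_\beta c_{\gamma\beta}\,h'[u]^*\rho_\beta,\qquad h'[u]v=\sum_{|\gamma|\le q}(-\partial)^\gamma(vb_\gamma).
$$

By Lemma 3.2, the operator $\sum_\beta c_{\gamma\beta}H_\beta$ equals $\operatorname{Op}(k_\gamma)$ up to an operator of order $-q$. Substituting (3.5) yields

$$
h'[u]v=-\mathcal Kw+\mathcal K_0w+r,\qquad
\mathcal K=\sum_{|\gamma|\le q}(-\partial)^\gamma\circ v\operatorname{Op}(k_\gamma).
$$

Here $\mathcal K_0$ has order zero and $\|r\|_{L^2}\le C\max_\beta\|r_\beta\|_{C^q(\omega)}$.

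A priori $\mathcal K$ has order two, but its symbol of degree two vanishes by Lemma 3.2(ii). Composition with real differential operators preserves the property that components of degree $j$ lie in $\mathrm i^j\mathbb R$. So the symbol of degree one is purely imaginary, and $\mathcal K+\mathcal K^*$ has order zero. Since $w$ is real and supported in $\omega$, this proves (3.4).

Along a smooth path $u_\tau$ in $\mathcal C$, we have $\frac d{d\tau}\|h[u_\tau]\|_{L^2}^2=2\langle h[u_\tau],h'[u_\tau]\dot u_\tau\rangle$. For paths of bounded length, Grönwall's inequality now gives

$$
\|h[u_1]\|_{L^2}\le C\Big(\|h[u_0]\|_{L^2}+\sup_{0\le\tau\le1}|h|_p\big(\Phi_q(S(u_\tau),y)\big)+\delta\Big). \tag{3.6}
$$

**Step 3: propagation using two observation points.**

Fix a jet $\Phi_q(u_*,x_*)$ with $u_*\in\mathcal O$. We may assume $u_*\in\bigcup_n\mathcal V_n$: approximate $u_*$ by such a function, then restore the jet with a small correction from a fixed $\mathcal V_n$.

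Choose distinct $y_1,y_2\in\Omega$ and set $J_i(u)=\Phi_q(S(u),y_i)$, regarded as a point of the fiber over $y_i$. By Lemma 3.1(b) and compactness, for large $n$ the pair $(J_1,J_2)$ is a submersion on a convex open neighborhood $\mathcal N\subset\mathcal O\cap\mathcal V_n$ of the segment $[0,u_*]$. We also take $n$ so large that $\mathcal V_n$ realizes all $q$-jets at $x_*$.

Call $u\in\mathcal N$ *good* if $\|h[u']\|_{L^2}\prec\epsilon$ uniformly for $u'$ in a neighborhood of $u$ in $\mathcal N$.

*Claim.* Suppose $\|h[u]\|_{L^2}\prec\epsilon$ and $|h|_p(J_1(u))\prec\epsilon$ for all $p$. Let $\Sigma$ be the connected component through $u$ of the level set of $J_1$. Then every point of $\Sigma$ is good. The same holds with the indices exchanged.

To prove the claim, apply (3.6) with $y=y_1$ along paths in $\Sigma$. It gives $\|h[u']\|_{L^2}\prec\epsilon$, locally uniformly for $u'\in\Sigma$. By (I) and (F1),

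$$
h[S(u')]=S'(u')h[u']+\Delta_h(u')\prec\epsilon \tag{3.7}
$$

in the supremum norm. The map $(u',x)\mapsto\Phi_q(S(u'),x)$, restricted to $\Sigma\times\Omega$, is a submersion at $(u',y_2)$. Hence $h$ is small on a full neighborhood of $J_2(u')$ in $\mathcal S_q$, and by (I) so are all its derivatives. Applying (3.6) with $y=y_2$ along short segments issuing from $u'$ shows that $u'$ is good. This proves the claim.

The point $0$ satisfies the hypotheses of the claim by Step 1, so it is good. Every good point satisfies them for both indices, by (3.7), the submersion property and (I).

In a coordinate box having $(J_1,J_2)$ among its coordinates, any two points are joined by a segment with $J_1$ constant followed by a segment with $J_2$ constant. So either all points of the box are good or none is. Since $\mathcal N$ is connected, $u_*$ is good.

Finally, $(u,x)\mapsto\Phi_q(u,x)$ is a submersion at $(u_*,x_*)$. By (I), $h$ and all its derivatives are $\prec\epsilon$ near $\Phi_q(u_*,x_*)$. Finitely many such neighborhoods cover $B$. ∎

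### 3.3. Identifiability

Local fields form a Lie algebra under the bracket

$$
[g,h][u]=g'[u]h[u]-h'[u]g[u].
$$

The relation $[g,h]=0$ says that $h$ is an infinitesimal symmetry of $\partial_tu=g[u]$.

A *Killing field of $P$* is a vector field whose flow consists of isometries of $\overline\Omega$ for the metric $a_P(x,0)^{-1}$. We write $\phi$ for the positive principal eigenfunction of $L_P$.

**Theorem 3.4.** *Suppose Assumption 1 holds. Let $P_1=P$, and let $P_2\in\mathcal G$ satisfy $S_{P_2}=S_{P_1}$ on $\mathcal O$.*

*(a) If $L_{P_1}=L_{P_2}$, then $P_1=P_2$ on $\Phi_2(\mathcal O)$.*

*(b) In general, there are local fields $P_0,X_1,X_2$ such that, on $\mathcal O$,*

$$
P_i=P_0+X_i,\qquad [P_0,X_i]=0,\qquad i=1,2,
$$

*and $X_i[u]$ depends only on $(x,u,\nabla u)$. Moreover $X_i'[0]=\phi Z_i\phi^{-1}$, where $Z_1,Z_2$ are Killing fields of $P$ whose flows agree at time $T$.*

*(c) If $P$ has no nonzero Killing field, then $P_1=P_2$ on $\Phi_2(\mathcal O)$.*

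Part (b) shows that the nonlinear diffusion matrix $a_P$ is always determined on $\Phi_2(\mathcal O)$. Part (c) applies to every admissible law on an interval, where a Killing field has constant length and vanishes at the endpoints. It also applies if $a_P(x,0)$ is a constant multiple of the identity and $\Omega$ is a domain without continuous rotational symmetry.

*Proof.* By (3.2), both laws have zero defect. If $g$ and $h$ have zero defect, differentiating $g[S(u)]=S'(u)g[u]$ in the direction $h[u]$ gives

$$
g'[S(u)]\,h[S(u)]=S''(u)(g[u],h[u])+S'(u)\,g'[u]h[u].
$$

Since $S''$ is symmetric, $[g,h]$ also has zero defect.

Let $\mathfrak g$ be the Lie algebra generated by $P_1$ and $P_2$, with fields that agree on $\mathcal O$ identified. The map $h\mapsto h'[0]$ is a Lie algebra homomorphism on $\mathfrak g$. It is injective, by Proposition 3.3 applied to a fixed $h$ with $\epsilon$ ranging over $(0,1]$. This proves (a).

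By Lemma A.1, its image lies in $\mathbb RL_0\oplus\mathfrak k$. Here $L_0$ commutes with $\mathfrak k$, and $\mathfrak k$ is the Lie algebra of a compact group, consisting of operators $\phi Z\phi^{-1}$ with $Z$ Killing. Thus $\mathfrak g$ is finite dimensional and has an invariant inner product. It is therefore the direct sum of its center and $[\mathfrak g,\mathfrak g]$.

Let $P_0$ be the central component of $P_1$ and put $X_i=P_i-P_0$. Both $X_i$ lie in the ideal

$$
\mathfrak g_0=\{Y\in\mathfrak g:Y'[0]\in\mathfrak k\}.
$$

Commutation gives $E=e^{TP_0'[0]}e^{TX_i'[0]}$. The first factor is injective, so the flows of $Z_1$ and $Z_2$ agree at time $T$.

It remains to show that the elements of $\mathfrak g_0$ have first order. Let $r$ be the largest order of $Y'[u]$ over $Y\in\mathfrak g_0$ and $u\in\mathcal O$. It is finite because $\mathfrak g_0$ is finite dimensional. Suppose $r\ge2$. In the identity

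$$
[P,Y]'[u]=\big[P'[u],Y'[u]\big]+P''[u](Y[u],\cdot)-Y''[u](P[u],\cdot),
$$

the left side and the last two terms have order at most $r$. So the commutator has no symbol of degree $r+1$. Equivalently, the degree-$r$ symbol $s_u(x,\xi)$ of $Y'[u]$ is constant along the geodesic flow of the metric $a_P(\Phi_2(u,x))^{-1}$.

If $s_u$ vanishes over a nonempty open set, it vanishes over all of $\Omega$. Indeed, from any point near that set, the geodesics reaching it have initial covectors that fill an open cone, and $s_u(x,\cdot)$ is a polynomial. Connectedness of $\Omega$ gives the assertion.

The set $\{u\in\mathcal O:s_u\equiv0\}$ contains $0$ and is closed along segments. To see that it is open, choose a smooth $\chi$ equal to zero on one ball and to one on another. For small $v$, the function $u+\chi v$ agrees with $u$ on the first ball and with $u+v$ on the second. The previous paragraph, used twice, gives $s_{u+v}\equiv0$.

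Thus $s_u\equiv0$ for all $u$ and $Y$, contradicting the choice of $r$. Hence $r\le1$. Since $\mathcal O$ is convex, $Y[u](x)$ depends only on $\Phi_1(u,x)$. This proves (b), and (c) follows from (b) and (a). ∎

### 3.4. Error analysis for equation learning

For quantitative results we use one more assumption, which concerns only linearizations.

**Assumption 2.**

(i) No two eigenvalues of $L_P$ differ by a nonzero element of $(2\pi\mathrm i/T)\mathbb Z$.

(ii) Every $G\in\mathcal G$ with $S_G=S_P$ satisfies $L_G=L_P$.

Condition (i) excludes at most countably many $T$, and none if $L_P$ has real spectrum. By Theorem 3.4, condition (ii) says that $P$ is identifiable on $\Phi_2(\mathcal O)$ within $\mathcal G$, which is automatic without Killing fields. On an interval, both conditions hold for every admissible law and every $T$.

**Theorem 3.5.** *Suppose Assumption 1 holds. Let $B\subset\Phi_2(\mathcal O)$ be compact, $\ell\ge0$ and $0<\theta<1$. There is a constant $C$ such that the following hold for all $G\in\mathcal G$.*

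*(a) With $\|L_G-L_P\|_\infty$ denoting the largest supremum norm of a coefficient,*

$$
\|G-P\|_{C^\ell(B)}\le C\big(\mathcal R(G)+\|L_G-L_P\|_\infty\big)^\theta.
$$

*(b) If Assumption 2 also holds, then*

$$
\|G-P\|_{C^\ell(B)}\le C\,\mathcal R(G)^\theta.
$$

The set $B$ need not meet the jets of any final state. The estimate therefore also covers parts of the law that act only early in the evolution.

*Proof.* Put $\mathcal E=S_G-S_P$. Consider a family of pairs $(G,\epsilon)$ with the following property.

**(H)** For all $n,j,\ell$, all $\theta<1$ and all compact $\mathcal C\subset\mathcal O\cap\mathcal V_n$, there are $C,N$ such that

$$
\|\mathcal E^{(j)}(u)(e_{i_1},\dots,e_{i_j})\|_{C^\ell(\overline\Omega)}\le C\epsilon^\theta(i_1\cdots i_j)^N
$$

for all $u\in\mathcal C$ and all indices $i_1,\dots,i_j$.

By (2.1), $\mathcal E$ is then negligible. Identity (3.2), used for both $P$ and $G$, gives

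$$
\Delta_{G-P}(u)=\mathcal E'(u)G[u]-\int_0^1G'\big[S(u)+\tau\mathcal E(u)\big]\mathcal E(u)\,d\tau.
$$

So $\Delta_{G-P}$ is negligible by the product rule and (F1). Proposition 3.3 yields $\|G-P\|_{C^\ell(B)}\prec\epsilon$ as soon as the coefficients of $L_G-L_P$ are locally $\prec\epsilon$. Under Assumption 2, that condition follows from (H) by Lemma A.2.

Both parts therefore follow if (H) holds for all pairs with $\mathcal R(G)\le\epsilon\le1$. Errors larger than one are covered by compactness of $\mathcal G$.

Fix $j$ and $u=\sum_{i\le n}c_i^0e_i\in\mathcal O$. Let $\Xi\subset\mathbb R^{n+j}$ be a small cube centered at $(c^0,0)$, and set

$$
f(c,t,x)=\mathcal E\Big(\sum_{i\le n}c_ie_i+\sum_{l\le j}t_le_{i_l}\Big)(x),\qquad (c,t,x)\in\Xi\times\Omega. \tag{3.8}
$$

Since $\|e_i\|_{C^3}=1$, the cube can be chosen independently of the indices. By (F1), $f$ is bounded in every $C^\ell$, uniformly in the indices and in $G$.

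In the construction of $\mu$, the index list $(1,\dots,n,i_1,\dots,i_j)$ is drawn with probability proportional to $(i_1\cdots i_j)^{-2}$. The Gaussian density is bounded below on $\Xi$. Therefore

$$
\|f\|_{L^2(\Xi\times\Omega)}\le C\epsilon\, i_1\cdots i_j.
$$

Interpolation on the Lipschitz set $\Xi\times\Omega$ bounds each derivative of $f$ by $C(\epsilon\,i_1\cdots i_j)^\theta$. Finitely many cubes account for all $u\in\mathcal C$, which proves (H). ∎

**Theorem 3.6.** *Suppose Assumptions 1 and 2 hold, and let $\widehat P_M$ be given by (2.2). Let $B\subset\Phi_2(\mathcal O)$ be compact and $\ell\ge0$.*

*(a) If $\sigma=0$, then almost surely $\|\widehat P_M-P\|_{C^\ell(B)}=O(M^{-A})$ for every $A>0$.*

*(b) Let $\sigma>0$. Suppose that the jets of all solutions in Assumption 1 lie in a compact set $B_*\subset\mathcal S_2$ with convex fibers, on which every $a_G$ is positive definite. Then for every $\delta>0$,*

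$$
\mathbb E\|\widehat P_M-P\|_{C^\ell(B)}\le C_\delta M^{-1/2+\delta}.
$$

The extra hypothesis in (b) holds whenever $R$ is small enough.

*Proof.* (a) It suffices to verify (H) for the pairs $(\widehat P_M,M^{-A})$. Fix $n$, $j$ and $\Xi$ as in (3.8), and set $b=1/(2(n+3j+d))$.

Suppose first that all $i_l\le M^b$. Fix a ball of radius $M^{-b}$ centered in $\Xi\times\Omega$. The probability that one sample has the corresponding index list, with its coefficients and observation point in that ball and in $\Xi\times\Omega$, is at least

$$
cM^{-2jb}M^{-b(n+j+d)}=cM^{-1/2}.
$$

Only polynomially many lists and covering balls are needed. A union bound and the Borel–Cantelli lemma show that, almost surely for large $M$, the samples have fill distance $O(M^{-b})$ for all these lists.

The function $f$ vanishes at the samples, because the minimum in (2.2) is zero. We use the sampling inequality of [22]: on a bounded Lipschitz set, a function whose zeros have sufficiently small fill distance $\varrho$ satisfies $\|f\|_{H^s}\le C\varrho^{p-s}\|f\|_{H^p}$ for large integers $p$. Since $f$ is bounded in every $H^p$, each of its derivatives is $O(M^{-A})$.

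If instead some $i_l>M^b$, then $1\le M^{-A}(i_1\cdots i_j)^{A/b}$, and the required bound follows from (F1). Countably many choices of $n$, $j$ and $\Xi$ suffice, so (H) holds almost surely.

(b) Subtract the equations for two laws and apply the maximum principle. This gives

$$
\|S_G(u)-S_{\widetilde G}(u)\|_{L^\infty}\le C\|G-\widetilde G\|_{L^\infty(B_*)},\qquad u\in\mathcal O.
$$

Since $\mathcal G$ is locally bounded in every $C^p$, the uniformly bounded class of functions $(u,x)\mapsto S_G(u)(x)$ has supremum-norm covering numbers satisfying $\log\mathsf N(\tau)\le C_\alpha\tau^{-\alpha}$ for every $\alpha>0$.

For least squares over a bounded class containing the regression function, with Gaussian noise, one has [20, Lemma 4]

$$
\mathbb E\,\mathcal R(\widehat P_M)^2\le C\Big(\frac{1+\log\mathsf N(\tau)}{M}+\tau\Big),\qquad 0<\tau\le1.
$$

Taking $\tau=1/M$ bounds this by $C_\alpha M^{-1+\alpha}$. Theorem 3.5(b) and Jensen's inequality give the rate $M^{-\theta(1-\alpha)/2}$. Choose $\alpha$ small and $\theta$ close to one. ∎

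## 4. Discussion

For the equations considered here, an unobserved time interval of any length hides at most first-order symmetries of the law. Under Assumption 2, its length affects only the constants in our estimates. In particular, any law in $\mathcal G$ that reproduces the solution operator accurately is also an accurate equation on the jets of the initial data.

Several questions remain open.

(a) We use many trajectories, whereas the Burgers experiment of [1] uses one. Our results show that data of this type suffice for a nonparametric law, but they do not prove recovery from a single trajectory.

(b) The constants depend on $P$, $\mathcal G$, $T$ and $B$, among other parameters, and are not explicit. The rates rely on infinite smoothness and on a distribution of initial data that reaches high frequencies and small amplitudes with polynomially decaying probability.

(c) We analyze global minimizers with the equation imposed exactly. Collocation and optimization errors are not included.

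(d) The proofs use a steady state and a scalar principal symbol. Systems, and equations without a known steady state, need further ideas.

## Appendix A. Theoretical details

### A.1. Proof of Lemma 3.2

Let $u(t)$ be the solution with initial value $u$. Put $L(t)=P'[u(t)]$, and let $U(t)$ be its propagator from time zero. Write $-a(\xi)$ for the principal symbol of $L(t)$, suppressing $(t,x)$.

Let $\rho(t)$ solve $\partial_t\rho=-L(t)^*\rho$, with terminal value the functional $f\mapsto\partial^\beta f(y)$. It is smooth for $t<T$, and $\rho(0)=\rho_\beta$. Define the bilinear form

$$
\langle Q(t)f,g\rangle=\int_\Omega\rho(t)\,P''[u(t)](f,g)\,dx.
$$

Take $w,\psi$ supported in a compact set $\omega\subset\Omega$. Call a term *smoothing* if it is $O(\|w\|_{H^{-N}}\|\psi\|_{H^{-N}})$ for all $N$. Duhamel's formula and (F2) give

$$
\langle H_\beta w,\psi\rangle=\int_0^{T/2}\langle Q(t)U(t)w,U(t)\psi\rangle\,dt+\text{smoothing terms}. \tag{A.1}
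$$

**A formal solution.** We solve the equation

$$
\partial_tK+L(t)^*K+KL(t)=-Q(t) \tag{A.2}
$$

at the level of symbols on $[0,T/2]$. This is the second-order adjoint equation familiar from optimal control.

Consider terms $\partial^\gamma\rho(t,x)\,p(t,x,\xi)$, where $p$ is independent of $\rho$, homogeneous of integer degree $j$ in $\xi$, and takes values in $\mathrm i^j\mathbb R$. Call $j$ the *degree* of the term and $j+|\gamma|$ its *weight*. The symbol of $Q$ is a finite sum of such terms of weight at most four.

Apply the left side of (A.2) to one such term, using the composition formula for symbols and replacing $\partial_t\rho$ by $-L^*\rho$. The result is $-2a(\xi)\,\partial^\gamma\rho\,p$ plus terms of the same kind. These have degree at most $j+1$ and weight at most $j+|\gamma|+2$, and there are finitely many in each degree.

Since $a(\xi)>0$, we can solve (A.2) by descending induction on the degree. The solution has the form $\sum_\gamma\partial^\gamma\rho\,k_\gamma$, and all its terms have weight at most two. This is property (i).

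**The cancellation.** The terms of top weight are obtained by keeping principal parts and never differentiating a coefficient. They can therefore be computed with frozen coefficients and $\rho=e^{\mathrm i\eta\cdot x}$. Put

$$
b(\xi,\xi')=\sum_{|\alpha|=|\alpha'|=2}P_{\alpha\alpha'}\,\xi^\alpha(\xi')^{\alpha'},
$$

where subscripts denote derivatives in the jet variables. As formal power series in $\eta$,

$$
\sum_\gamma(\mathrm i\eta)^\gamma k_\gamma^0=\frac{b(\xi,\xi+\eta)}{a(\xi)+a(\xi+\eta)-a(\eta)}.
$$

Set $\eta=-\tau\xi$. The numerator becomes $(1-\tau)^2b(\xi,\xi)$ and the denominator becomes $2(1-\tau)a(\xi)$. Hence

$$
\sum_\gamma\tau^{|\gamma|}(-\mathrm i\xi)^\gamma k_\gamma^0=(1-\tau)\,\frac{b(\xi,\xi)}{2a(\xi)}.
$$

For $q\ge1$, the coefficients of $\tau^0,\dots,\tau^q$ sum to zero. This is property (ii).

**The remainder.** Choose $\chi_1,\chi\in\mathcal D$ with $\chi_1=1$ near $\omega$ and $\chi=1$ near $\operatorname{supp}\chi_1$. Let $k(t)$ be an asymptotic sum of the formal solution, smooth in $t$, and put $K(t)=\chi\operatorname{Op}(k(t))\chi$.

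The error $F=\partial_tK+L^*K+KL+Q$ has a symbol of order $-\infty$ near $\operatorname{supp}\chi_1$. So $F\chi_1$ and $\chi_1F$ have smooth, compactly supported kernels. By (F2), the map $w\mapsto(1-\chi_1)U(t)w$ is smoothing up to $\partial\Omega$, uniformly in $t$, and $U(t)$ preserves local negative Sobolev bounds. It follows that $\langle FUw,U\psi\rangle$ is smoothing, uniformly in $t$.

Now integrate

$$
\frac d{dt}\langle KUw,U\psi\rangle=\langle(F-Q)Uw,U\psi\rangle
$$

over $[0,T/2]$. The boundary term at $T/2$ is smoothing. By (A.1), $H_\beta-K(0)$ is smoothing on $\omega$. All bounds are uniform for $u$ in compact subsets of $\mathcal O\cap\mathcal V_n$, by (F1). ∎

### A.2. The linearized equation

We need the following classical facts [2, 3]. Let $L$ be a real, uniformly elliptic, second-order operator with smooth coefficients and principal matrix $a$, under our boundary conditions. Its generalized eigenfunctions span a dense subspace of $L^2$, and hence of the domain of every power of $L$. Its eigenvalues, counted with algebraic multiplicity and ordered by real part, satisfy

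$$
-\operatorname{Re}\lambda_n\sim c_d\big(n/\operatorname{vol}(a)\big)^{2/d},\qquad \operatorname{vol}(a)=\int_\Omega(\det a)^{-1/2}dx. \tag{A.3}
$$

By the Krein–Rutman theorem and Hopf's lemma, the leading eigenvalue of $e^{TL}$ is simple. Its eigenfunction $\phi$ is positive in $\Omega$ and has nonzero normal derivative on $\partial\Omega$.

**Lemma A.1.** *Let $L_1,L_2$ be such operators with $e^{TL_1}=e^{TL_2}=E$. They have the same principal matrix $a$. There is a compact group of isometries of $(\overline\Omega,a^{-1})$, whose Lie algebra we represent as $\mathfrak k=\{\phi Z\phi^{-1}\}$, and an operator $L_0$ commuting with $\mathfrak k$, such that $L_1,L_2\in L_0+\mathfrak k$.*

*Proof.* Let $V$ be the sum of the generalized eigenspaces of $E$ with eigenvalues of modulus at least $e^{-T\Lambda}$. It is finite dimensional and invariant under both semigroups. It is therefore the sum of the generalized eigenspaces of either $L_i$ with $\operatorname{Re}\lambda\ge-\Lambda$, and

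$$
T\operatorname{Re}\operatorname{tr}(L_i|_V)=\log|\det(E|_V)|.
$$

By (A.3), $\operatorname{vol}(a_1)=\operatorname{vol}(a_2)$.

The self-adjoint operator $\bar L=\frac14\sum_i(L_i+L_i^*)$ has principal matrix $\bar a=(a_1+a_2)/2$. Its compression to $V$ has trace $\operatorname{Re}\operatorname{tr}(L_1|_V)$. By Ky Fan's principle, this trace is at most the sum of the $\dim V$ largest eigenvalues of $\bar L$. Letting $\Lambda\to\infty$ in (A.3) gives $\operatorname{vol}(\bar a)\ge\operatorname{vol}(a_1)$. Since $a\mapsto(\det a)^{-1/2}$ is strictly convex, $a_1=a_2$.

The leading eigenspace of $E$ is real and one dimensional, so $L_1\phi=L_2\phi$. The first-order operator $L_2-L_1$ is therefore $\phi Z\phi^{-1}$ for a real vector field $Z$. The same identity gives $Z\phi=0$ on $\partial\Omega$, so $Z$ is tangent to the boundary.

For a diffeomorphism $\kappa$ of $\overline\Omega$, put $\mathsf R_\kappa v=\phi\cdot((v/\phi)\circ\kappa)$. The weight $\phi/(\phi\circ\kappa)$ is smooth and positive on $\overline\Omega$. Let $\kappa_s$ be the flow of $Z$.

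On each $V$, the operator $L_2-L_1$ commutes with $E$, and its exponential is $\mathsf R_{\kappa_s}$ by uniqueness for transport equations. By density, $\mathsf R_{\kappa_s}$ commutes with $E$ on $L^2$. Thus $\mathsf R_{\kappa_s}L_1\mathsf R_{\kappa_s}^{-1}$ also has time-$T$ operator $E$, so its principal matrix is $a$. This means that $\kappa_s$ is an isometry.

Let $\Gamma$ be the group of isometries $\kappa$ for which $\mathsf R_\kappa$ commutes with $E$. It is a closed subgroup of the isometry group, hence a compact Lie group. Let $\mathfrak k$ be its Lie algebra. We have shown that every operator of the above type with time-$T$ operator $E$ lies in $L_1+\mathfrak k$. The Haar average

$$
L_0=\int_\Gamma\mathsf R_\kappa L_1\mathsf R_\kappa^{-1}\,d\kappa
$$

therefore lies in $L_1+\mathfrak k$ and commutes with $\mathfrak k$. ∎

**Lemma A.2.** *Under Assumptions 1 and 2, condition (H) implies that the coefficients of $L_G-L_P$ are $\prec\epsilon$, locally uniformly in $\Omega$.*

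*Proof.* We may restrict to small $\epsilon$.

First, the coefficients of $L_G$ converge to those of $L=L_P$ as $\epsilon\to0$. Indeed, by (H) with $j=0$, any limit point of the laws has the same solution operator as $P$ on $\mathcal O\cap\bigcup_n\mathcal V_n$, hence on $\mathcal O$. Assumption 2(ii) then applies.

Next put $E_G=e^{TL_G}$. The kernel $g(x,y)$ of $E_G-E$ is bounded in $C^\infty(\overline\Omega\times\overline\Omega)$. Given $y$, $A$ and a large integer $l$, choose a ball of radius $1/l$ within distance $O(1/l)$ of $y$ and at distance at least $1/l$ from $\partial\Omega$. By scaling, this ball supports a test function $v$ such that $\int vp=p(y)$ for all polynomials $p$ of degree below $A$, and

$$
\|v\|_{L^1}\le C_A,\qquad \|v\|_{C^{N'}}\le C_{A,N'}\,l^{N'+d}.
$$

Taylor's formula, (H) with $j=1$, and (2.1) give

$$
|g(x,y)|\le C\big(l^{-A}+\epsilon^\theta l^{2N'+d}\big),
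$$

where $N'$ does not depend on $A$. Taking $l$ of order $\epsilon^{-1/A}$ with $A$ large shows that $\|E_G-E\|_{L^2\to L^2}\prec\epsilon$.

Fix a compact set $\omega\subset\Omega$. By completeness, finitely many generalized eigenspaces of $L$ have a sum $V$ whose $2$-jets span at every point of $\omega$. By Assumption 2(i), distinct eigenvalues $\lambda$ of $L$ have distinct images $e^{T\lambda}$. Surround the images of the chosen eigenvalues by small disjoint circles that enclose neither zero nor any other spectrum of $E$. Inside each, take the branch of the logarithm equal to $T\lambda$ at the center.

For small $\epsilon$, the spectra of $E_G$ and $E$ have the same total multiplicity inside each circle. Since $L_G\to L$ in the norm resolvent sense, the eigenvalues of $L_G$ near $\lambda$ account for all of this multiplicity. The corresponding spectral projection $\Pi_G$ therefore satisfies

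$$
\Pi_G=\frac1{2\pi\mathrm i}\oint(z-E_G)^{-1}dz,\qquad
TL_G\Pi_G=\frac1{2\pi\mathrm i}\oint\log z\,(z-E_G)^{-1}dz.
$$

It follows that $\Pi_G-\Pi_P$ and $L_G\Pi_G-L\Pi_P$ are $\prec\epsilon$ in operator norm. For each $v\in V$,

$$
(L_G-L)v=L_G(\Pi_P-\Pi_G)v+(L_G\Pi_G-L\Pi_P)v
$$

is thus $\prec\epsilon$ in $H^{-2}(\Omega)$, and by (I) also uniformly on $\omega$. Since the $2$-jets of $V$ span, the coefficients of $L_G-L$ are $\prec\epsilon$ on $\omega$. ∎
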